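\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\poly}{poly}

\title{\Large A Two-Thirds Law for Rollout Synchronization in RL with\\
Verifiable Rewards under a Margin Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy reinforcement learning with verifiable rewards synchronizes its
sampler with the learner only occasionally. We ask how many synchronizations
are needed before one response of the trained policy matches the best of $K$
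responses of the initial policy. Rewards are binary. Instead of assuming that
Gibbs targets can be represented, we assume that one unknown parameter
direction ranks correct responses above incorrect ones with margin $\gamma$.
For log-linear policies, with polynomially many responses and
inverse-polynomial accuracy, the answer is $\widetilde\Theta(\gamma^{-2/3})$.
Our algorithm samples along an extrapolation of its next reference update and
uses no importance weights. With $S$ synchronizations and constant accuracy,
it needs $K^{O(1/(\gamma S^{3/2}))}$ responses, up to polynomial factors. This
exponent is optimal among algorithms that access the model by sampling at
bounded parameters. In particular, offline training can be exponentially
expensive even when the verifier is easy to learn. For differentiable
autoregressive policies with sensitivity $\sigma$, a margin in expectation
suffices if importance weights are available. The optimal logarithm of the
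response budget is then of order $(\sigma\log K)^2/(\gamma^2S^3)$, up to
additive logarithmic terms, even for algorithms that query the verifier
arbitrarily. All lower bounds concern outputs in the given policy family.
\end{abstract}

\section{Introduction}

Reinforcement learning with verifiable rewards (RLVR) alternates between
generating responses and updating a model on their automatically checked
outcomes. A basic goal is to make a single response of the trained model as
reliable as the best of $K$ responses of the initial model \citep{raft,ggpo}.
Generation within a batch can be parallelized. The alternation cannot, because
each new batch waits for parameters computed from earlier batches. Off-policy
methods reduce this sequential cost by extracting many updates from one batch.
For example, Gibbs-Gap Policy Optimization (GGPO) keeps its accuracy when the
sampler is synchronized once per 128 updates \citep{ggpo}. When the sampler is
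never synchronized, however, GGPO first improves and then deteriorates. This
raises the question of how much synchronization is unavoidable.

Existing analyses give sufficient conditions. They follow a sequence of Gibbs
targets, each of which multiplies the odds of a correct response by a fixed
factor, and they require the learner to fit these targets accurately
\citep{ggpo,bai,huang}. This is demanding, since a Gibbs target leaves the
relative probabilities of all correct responses unchanged, and likewise those
of all incorrect responses. Indeed, the raw training losses reported by
\citet{ggpo} remain above $0.5$. A model may be able to favor correct responses
without being able to favor all of them equally.

We study this weaker situation. We assume that some parameter direction
improves the odds of success with margin $\gamma$, and we allow it to
redistribute probability within each reward class. Such redistribution can
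promote responses that were too rare to appear in earlier data. The learner
must then sample again to find out whether those responses are correct. We
determine how often this is necessary.

The algorithm starts from an observation of \citet{ggpo}: successive exact
Gibbs updates compose to a single stronger tilt. In a log-linear family, future
references therefore lie on a line. We use the current estimate of the
improving direction to sample along that line \emph{before} moving the
reference. If the new data barely change the estimate, they certify a long
step. If they change it substantially, the step is rejected, and a potential
argument shows that this happens rarely.

Our contributions are:
\begin{itemize}
\item \textbf{A best-of-$K$ guarantee without Gibbs realizability.}
For log-linear policies with a ranking margin,
$O((\gamma^{-1}\log(2K/\eps))^{2/3})$ synchronizations suffice for reward error
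$\eps$. Each uses $\widetilde O(K/(\gamma^2\eps))$ response pairs and one convex
program. The sampler may have an unknown bounded mismatch, and no importance
weights are computed (Theorem~\ref{thm:linear}).
\item \textbf{Matching lower bounds for log-linear policies.}
At accuracy of order $\gamma^{2/3}$, no algorithm with a polynomial budget
improves this count by more than logarithmic factors. At constant accuracy, we
determine the whole tradeoff between responses and synchronizations for
algorithms that sample at bounded parameters (Theorem~\ref{thm:lowerlinear}).
\item \textbf{A tight tradeoff for autoregressive policies.}
Under a margin in expectation and with an exact sampler, an
importance-weighted version applies to any differentiable architecture of
bounded sensitivity. Its exponent is optimal up to a constant, at constant
accuracy and with no restriction on verifier queries
(Theorems~\ref{thm:auto} and~\ref{thm:lowerauto}).
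\end{itemize}

\section{Related work}

\paragraph{Reference refresh and coverage.}
\citet{huang} show that reference resets prevent coverage collapse and analyze
several practical methods for softmax linear policies. \citet{bai} prove a
best-of-$K$ guarantee for tokenwise importance weighting. Both analyses track
Gibbs targets. Margin and ordering conditions have been used to prove
convergence of policy gradient \citep{mousavi,mei}, but those results do not
determine the number of batches needed by arbitrary algorithms.

\paragraph{Online data and limited deployment.}
\citet{song} and \citet{nishikawa} separate online from offline post-training,
and \citet{deploy} study deployment complexity for exploration in linear MDPs.
In our hard instances, the initial policy already produces the desired
responses often enough. The difficulty lies in amplifying them within the
policy family. Our sampling model follows the strong oracle of \citet{foster}.

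\paragraph{Acceleration and parallel optimization.}
The exponent $2/3$ is known from convex optimization. \citet{ball} show that
$\widetilde\Theta((R/r)^{2/3})$ minimizations over balls of radius $r$ are
needed to optimize over distance $R$, and \citet{resque} implement such an
oracle by reweighting samples. The exponent also appears in oracle lower bounds
for linear separability \citep{kornowski}. These results suggested the rate
studied here. They do not apply directly: expected reward is not concave, its
values cannot be estimated under unknown sampler mismatch, and a learner that
queries the verifier freely is not confined to a ball oracle. We borrow
minimum-norm iterates and accepted or rejected steps from maximum-margin and
bundle methods \citep{romma,level}. The lower bounds use the technique of
sequentially hidden directions \citep{nemirovski}. Extrapolation of RLVR
weights has been studied empirically \citep{wang,wei}.

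\paragraph{Relation to GGPO.}
\citet{ggpo} separate reference refresh from behavior synchronization. If their
reference rounds are spread over $S$ synchronizations, their lag bounds give
response budgets with exponents proportional to $1/S$ under sequence coverage
and to $1/S^2$ under token moments. Our corresponding exponents are
proportional to $1/S^{3/2}$ and $1/S^3$, and both have matching lower bounds.
For log-linear policies, our margin condition is strictly weaker than exact
Gibbs realizability with a parameter of bounded norm. For nonlinear policies,
the two conditions are incomparable, since ours requires a direction that
persists as the reference moves.

\section{From Gibbs targets to a margin condition}

Prompts are drawn from $\rho$, the response set is finite, and the verifier
$r(x,y)\in\{0,1\}$ is deterministic. The policies $\pi_\theta$,
$\theta\in\mathbb R^d$, are positive and continuously differentiable in
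$\theta$. Training starts at $\pi_0$. Write
\[
 p_\theta(x)=\E_{y\sim\pi_\theta(\cdot\mid x)}r(x,y),\qquad
 J(\theta)=\E_xp_\theta(x),\qquad
 J_K=\E_x\bigl[1-(1-p_0(x))^K\bigr].
\]
An \emph{$S$-round algorithm} collects at most $N\ge S$ scored responses in
$S$ batches and returns a possibly random parameter $\hat\theta$. A batch may
involve several parameters, but all its requests are fixed before any of its
results are seen. Thus one round is one synchronization, and $S=1$ is offline
training. For $\eps,\delta\in(0,1)$, put
\[
 \Lambda=4+2\log(4K/\eps^2),\qquad
 \Delta=\frac{\sqrt8\,\Lambda}{\gamma S^{3/2}}.
\]

We first consider log-linear policies
$\pi_\theta(y\mid x)\propto\pi_0(y\mid x)e^{\ip{\theta}{\phi(x,y)}}$.
For a pair with a correct response $y^+$ and an incorrect response $y^-$,
define
\begin{equation}\label{eq:loss}
 \ell(u)=\bigl[1-\ip{u}{\phi(x,y^+)-\phi(x,y^-)}\bigr]_+^2.
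\end{equation}
Set $\ell(u)=0$ for a pair with equal rewards. In terms of the adjusted reward
$R=r-\log(\pi_{\theta+u}/\pi_\theta)$, this loss is $[R(y^+)-R(y^-)]_+^2$.
It is a one-sided form of the AGRO pair loss \citep{agro}. AGRO and GGPO ask
for equal adjusted rewards, whereas Eq.~\eqref{eq:loss} asks only for an
inequality.

\begin{assumption}[Ranking margin]\label{as:rank}
The policies are log-linear with $\|\phi(x,y)-\phi(x,y')\|\le1$, and
$0<\gamma\le1$. A request for $\pi_\theta$ is answered by an unknown behavior
policy $b_\theta$ with $\pi_\theta\le Cb_\theta$. There is a vector $w$ with
$\|w\|\le1/\gamma$ such that
\[
 \E_x\E_{b_\theta^{\otimes2}}\ell(w)\le\alpha
 \qquad\text{whenever }\|\theta\|\le\Lambda/\gamma.
\]
\end{assumption}

The case $\alpha=0$ says that $w$ scores every correct response at least one
unit above every incorrect response to the same prompt. If the Gibbs target
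proportional to $\pi_0e^{r/\beta}$ equals $\pi_{w'}$, this holds with
$w=\beta w'$. The converse fails already for scalar features $0,\gamma,1$,
with $\gamma<1$ and only the first response incorrect. The constant $C$
describes training--inference mismatch at the same parameter. Coverage of later
learners by earlier data is not assumed.

For general autoregressive policies we require a margin only in expectation.
Let $s_h=(x,y_{<h})$, and let $\osc_a$ denote the maximum minus the minimum
over tokens.

\begin{assumption}[Mean margin]\label{as:mean}
Responses have at most $H$ tokens and the sampler is exact. For all
$\theta,\theta'$ and along every response,
\begin{equation}\label{eq:span}
 \sum_h\Bigl(\osc_a\log\frac{\pi_\theta(a\mid s_h)}{\pi_{\theta'}(a\mid s_h)}\Bigr)^2
 \le\sigma^2\|\theta-\theta'\|^2.
\end{equation}
There is a vector $w$ with $\|w\|\le1/\gamma$ such that
\[
 \E_x\bigl[p_\theta(1-p_\theta)-\ip{\nabla p_\theta}{w}\bigr]_+\le\alpha
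 \qquad\text{whenever }\|\theta\|\le\Lambda/\gamma.
\]
\end{assumption}

If token logit differences are $1$-Lipschitz, one may take $\sigma=\sqrt H$.
With $\alpha=0$, the second condition says that moving along $w$ raises the
log-odds of success at rate at least one.

There is also a tokenwise sufficient condition. Let $Q(s,a)$ be the success
probability under $\pi_\theta$ after token $a$, and let
$f(s,a)=\ip{w}{\nabla\log\pi_\theta(a\mid s)}$. Suppose
$f(s,a)-f(s,a')\ge Q(s,a)-Q(s,a')$ whenever the right side is positive. The
policy-gradient identity and the law of total variance then give
\[
 \ip{\nabla p_\theta}{w}=\E\sum_h\operatorname{Cov}(Q,f\mid s_h)
 \ge\E\sum_h\operatorname{Var}(Q\mid s_h)=p_\theta(1-p_\theta).
\]

Along the exact Gibbs path $\pi_0e^{tr}$, the success probability obeys
$\dot p=p(1-p)$. The next proposition shows that an approximate lower bound on
this derivative is all that a reward guarantee needs.

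\begin{proposition}[Path certificate]\label{prop:path}
Let $\theta(t)$, $0\le t\le\Lambda$, be a continuous piecewise linear path from
$0$. With $p=p_{\theta(t)}(x)$, set $\xi(x,t)=[\tfrac12p(1-p)-\dot p]_+$. Then
\[
 J(\theta(\Lambda))\ge J_K-\frac\eps2-2K\int_0^\Lambda\E_x\xi(x,t)\,dt.
\]
\end{proposition}

Appendix~\ref{app:upper} proves the proposition.

\section{Lookahead reference refresh}

We describe the synchronization schedule first and then give a fitting step
for each assumption. The algorithm knows the numerical parameters in the
relevant assumption, but not $w$.

\subsection{The synchronization schedule}

The algorithm maintains a reference $\theta$, a closed convex set $\U$ of
plausible directions, and the minimum-norm point $v$ of $\U$.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm 1: Lookahead reference refresh.}
Set $T=\lceil S/2\rceil$ and $\eta=\Lambda/T$. Initialize $\theta=v=0$ and
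$\U=\{u:\|u\|\le1/\gamma\}$. Repeat the following round.
\begin{enumerate}
\item Set $\bar v\gets v$. For each group, independently draw $x\sim\rho$ and
$t\sim\mathrm{Unif}[0,\eta]$, and request independent responses from
$\pi_{\theta+t\bar v}(\cdot\mid x)$.
\item Use the scored groups to shrink $\U$, and update $v$.
\item If $\eta\|v-\bar v\|\le\Delta$, accept the round and refresh
$\theta\gets\theta+\eta v$. Otherwise reject it and keep $\theta$.
\end{enumerate}
Return $\theta$ after $T$ accepted rounds, or immediately if $\U$ becomes empty.
\end{minipage}}
\medskip

The set $\U$ is kept after both kinds of round. The acceptance test limits the
error of the extrapolation, while the accepted step itself can have length up
to $\eta/\gamma$, which is of order $\Delta\sqrt S$. This is the source of the
improved dependence on $S$.

\begin{lemma}[Round count]\label{lem:count}
If $v_0,v_1,\ldots$ are values of $v$ at any increasing sequence of times, then
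$\sum_i\|v_{i+1}-v_i\|^2\le\gamma^{-2}$. Algorithm~1 uses at most $S$ rounds.
\end{lemma}

\subsection{Fitting without importance weights}\label{sec:fit1}

Under Assumption~\ref{as:rank}, collect $n\ge2$ groups of size two. Let
$\widehat L(u)$ be their average loss in Eq.~\eqref{eq:loss}, and update
\begin{equation}\label{eq:fit}
 \U\gets\U\cap\{u:\widehat L(u)\le2\alpha+e_n\},\qquad
 e_n=c_0\,\frac{\log^3n+\log(2S/\delta)}{\gamma^2n},
\end{equation}
where $c_0$ is a sufficiently large absolute constant. Computing $v$ is a
convex program that involves only sampled features and rewards.

\subsection{Fitting for autoregressive policies}\label{sec:fit2}

Under Assumption~\ref{as:mean}, set
\[
 G=\sigma\sqrt H,\qquad \zeta=\frac{\eps}{12K\Lambda},\qquad
 M=\Bigl\lceil\frac{(1+G/\gamma)^2}{\zeta^2}\Bigr\rceil,\qquad
 \mathcal C=e^{\sigma^2\Delta^2/4}.
\]
Each round collects $M$ blocks. A block has $n=\lceil2M\log(4SM/\delta)\rceil$
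groups of size $m=\lceil4\mathcal CM\rceil$. To test the current $v$, take an
unused block. For each of its groups, form
\[
 W_i=\frac{\pi_{\theta+tv}(y_i\mid x)}{\pi_{\theta+t\bar v}(y_i\mid x)},\qquad
 \hat p=\frac1m\sum_iW_ir_i,\qquad
 \hat g=\frac1m\sum_iW_ir_i\nabla\log\pi_{\theta+tv}(y_i\mid x).
\]
Project $\hat p$ onto $[0,1]$ and $\hat g$ onto the ball of radius $G$. Let
$\widehat F(u)$ be the block average of
$[\hat p(1-\hat p)-\ip{\hat g}{u}]_+$, which is convex in $u$.

If $\widehat F(v)\le\alpha+2\zeta$, the test passes and fitting ends. Otherwise
intersect $\U$ with $\{u:\widehat F(u)\le\alpha+\zeta\}$ and update $v$. End the
fitting if $\eta\|v-\bar v\|>\Delta$, and test again if not. These tests need no
further synchronization.

\section{Final-policy reward under limited synchronization}

\subsection{Upper bounds}

\begin{theorem}[Log-linear policies]\label{thm:linear}
Suppose Assumption~\ref{as:rank} holds. For any $S\ge1$, let
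$A=K\Lambda C^2e^{2\Delta}$ and choose $n$ with $e_n\le\eps/(3A)$, so that
$n=\widetilde O(A/(\gamma^2\eps))$ suffices. With probability at least
$1-\delta$, Algorithm~1 with the fit in Section~\ref{sec:fit1} satisfies
\[
 J(\hat\theta)\ge J_K-\eps-2A\alpha.
\]
\end{theorem}

\begin{theorem}[Autoregressive policies]\label{thm:auto}
Suppose Assumption~\ref{as:mean} holds. For any $S\ge1$, Algorithm~1 with the
fit in Section~\ref{sec:fit2} uses
\[
 N\le\poly\Bigl(S,H,K,\frac\sigma\gamma,\frac1\eps,\log\frac1\delta\Bigr)
 \exp\Bigl(\frac{2\sigma^2\Lambda^2}{\gamma^2S^3}\Bigr)
\]
responses. With probability at least $1-\delta$, it satisfies
$J(\hat\theta)\ge J_K-\eps-2K\Lambda\alpha$.
\end{theorem}

\paragraph{Interpretation of the upper bounds.}
Both guarantees concern the final policy and have no explicit dependence on
the parameter dimension. In Theorem~\ref{thm:linear}, any
$S\ge2(\Lambda/\gamma)^{2/3}$ gives $\Delta\le1$, so a round needs
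$\widetilde O(C^2K/(\gamma^2\eps))$ pairs. In Theorem~\ref{thm:auto}, the budget
is polynomial at $S=\lceil(\sigma\Lambda/\gamma)^{2/3}\rceil$. For $1$-Lipschitz
logit differences and constant $\gamma$, this is $O(H^{1/3}\Lambda^{2/3})$
synchronizations.

\subsection{Lower bounds}

We consider two kinds of access. A \emph{$B$-bounded sampling algorithm}
requests responses from $\pi_\theta$ with $\|\theta\|\le B$ and returns a
parameter in the same ball. It observes the features, initial probability, and
reward of each sampled response, and has no other access to the instance.

An \emph{unrestricted algorithm} knows $\rho$ and the entire policy family. It
may query the verifier on arbitrary prompt--response pairs and return any
parameter. In particular, it has exact likelihoods and unlimited unscored
samples. Neither model limits computation.

Each statement below supplies one distribution over instances that is hard for
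all algorithms of the stated kind. Expectations cover both the instance and the
algorithm, so the bounds also apply to mixtures of policies in the family. We
write $c$ for a sufficiently small positive absolute constant.

\begin{theorem}[Log-linear lower bounds]\label{thm:lowerlinear}
Let $K\ge3$. The following hold on instances satisfying
Assumption~\ref{as:rank} with $C=1$ and $\alpha=0$.
\begin{enumerate}
\item[(a)] Fix any $B<\infty$. If $\gamma S^{3/2}\le1/120$ and
$N\le K^{1/(120\gamma S^{3/2})}/(3000S)$, then every $S$-round $B$-bounded
sampling algorithm has $\E J(\hat\theta)\le\E J_K-0.1$.
\item[(b)] If $\gamma S^{3/2}\log^{5/2}(NK)\le c\log K$, then every $S$-round
unrestricted algorithm has $\E J(\hat\theta)\le\E J_K-\gamma^{2/3}/5$.
\end{enumerate}
The dimension of the instances may depend on $N$, $S$, and $B$.
\end{theorem}

\begin{theorem}[Autoregressive lower bound]\label{thm:lowerauto}
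Let $K\ge3$, $\alpha\in(0,1)$, and $\sigma/(\gamma S^{3/2})\ge40$. Suppose
\[
 N\le\frac1{1200S}\exp\Bigl(\frac{c\,\sigma^2\log^2K}{\gamma^2S^3}\Bigr).
\]
There are instances satisfying Assumption~\ref{as:mean}, with one prompt and
$H\le\poly(\sigma\Lambda/\gamma,1/\alpha)$ independent binary tokens, on which
every $S$-round unrestricted algorithm has $\E J(\hat\theta)\le\E J_K-0.1$.
\end{theorem}

\paragraph{Interpretation of the lower bounds.}
Take $\eps$ and $\delta$ to be small constants, so that $\Lambda=\Theta(\log K)$.
Take $C=1$ and $\alpha=0$ under the ranking margin, and $\alpha=\eps/(K\Lambda)$
under the mean margin. In the access models and ranges of $S$ of
Theorems~\ref{thm:lowerlinear}(a) and~\ref{thm:lowerauto}, the optimal budgets
then satisfy
\[
 \log N=\Theta\Bigl(\frac{\log K}{\gamma S^{3/2}}\Bigr)
 \qquad\text{and}\qquad
 \log N=\Theta\Bigl(\frac{\sigma^2\log^2K}{\gamma^2S^3}\Bigr),
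\]
respectively, up to additive logarithms of the problem parameters.
Theorem~\ref{thm:lowerlinear}(b) shows that, at polynomial budgets and accuracy
below $\gamma^{2/3}/5$, the weight-free algorithm is optimal up to logarithmic
factors among all methods. Importance weights, replay, and search cannot
improve its exponent.

This sequential cost comes from requiring a single response from the family.
With $C=1$ and $\alpha=0$, one offline batch of
$\widetilde O(K^2/(\gamma^2\eps))$ pairs gives a direction $v$ with population
loss at most $\eps/K^2$ under $\pi_0$, by Eq.~\eqref{eq:pop}. Every misordered
pair has loss at least one, so reranking $K$ initial responses by $\ip v\phi$
achieves $J_K-\eps$. Thus the selector can be learned offline on the same
instances where the generator cannot.

\section{Conclusion}

Under a margin condition, matching best-of-$K$ does not require the learner to
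represent Gibbs targets. It does require repeated data collection, and sampling
ahead of the reference attains the optimal exponent for the number of rounds.

The results assume binary rewards and an improving direction that persists
over the training region. The autoregressive algorithm also uses importance
weights and a large polynomial budget, and we have not evaluated either
algorithm experimentally. For log-linear policies, we leave open whether
unrestricted algorithms can use polynomially fewer than $\gamma^{-2/3}$ rounds
when only constant accuracy is required.

\appendix
\section{Proofs of the upper bounds}\label{app:upper}

We prove the path certificate and the round count first. Each reward guarantee
then follows by bounding $\xi$ on the accepted segments.

\subsection{Path certificate and round count}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Fix $x$ and let $\Xi=\int_0^\Lambda\xi(x,t)\,dt$. Since
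$1-(1-p_0)^K\le\min\{1,Kp_0\}$, it suffices to show
\[
 p(\Lambda)\ge\min\{1,Kp_0\}-\eps/2-2K\Xi.
\]
The right side is nonpositive if $p_0\le\eps/(2K)$ or $p_0\le2\Xi$, so assume
neither holds. Because $\dot p\ge-\xi$, the function $p$ decreases by at most
$\Xi$ over any interval. In particular, $p>\Xi$ throughout. If
$p(t)\ge1-\eps/2-\Xi$ at some time, then $p(\Lambda)\ge1-\eps/2-2\Xi$ and the
claim follows.

Otherwise $\min\{p,1-p\}>\Xi$ throughout, so $p(1-p)>\Xi/2$. Integrating
$\dot p/[p(1-p)]\ge\frac12-\xi/[p(1-p)]$ gives
\[
 \log\frac{p(\Lambda)}{1-p(\Lambda)}\ge\log p_0+\frac\Lambda2-2>\log\frac2\eps.
\]
Then $p(\Lambda)>1-\eps/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The point $v_i$ minimizes the norm over a convex set that contains $v_{i+1}$.
Hence $\ip{v_i}{v_{i+1}-v_i}\ge0$, or equivalently
$\|v_{i+1}-v_i\|^2\le\|v_{i+1}\|^2-\|v_i\|^2$. Summing proves the first claim.

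A rejected round moves $v$ by more than $\Delta/\eta$. The number of rejected
rounds is therefore strictly less than
\[
 \frac{\eta^2}{\gamma^2\Delta^2}=\frac{S^3}{8T^2}\le\frac S2,
\]
and so is at most $\lfloor S/2\rfloor=S-T$. At most $T-1$ accepted rounds
precede the last round, giving at most $S$ rounds in total.
\end{proof}

Every reference and every requested parameter has norm at most
$T\eta/\gamma=\Lambda/\gamma$, as does every tested parameter $\theta+tv$. The
assumptions therefore apply throughout the run. If $\U$ stays nonempty, the
accepted segments form a path of duration $\Lambda$.

\subsection{Proof of Theorem~\ref{thm:linear}}

We use the following consequence of \citet[Theorem~1]{sst}. Consider a
nonnegative loss bounded by $b$ whose derivative in the prediction is
$L_0$-Lipschitz. Let the predictor class have worst-case Rademacher complexity
$\mathfrak R_n$. With probability at least $1-\delta'$ over $n$ i.i.d.\
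observations, all predictors satisfy
\[
 L\le2\widehat L+O\bigl(L_0\mathfrak R_n^2\log^3n+b\log(1/\delta')/n\bigr),
\]
where $L$ and $\widehat L$ are the population and empirical losses and the
constant is absolute.

\paragraph{Step 1: Bound the population loss.}
Condition on the preceding rounds. The current pairs are i.i.d.; let
$L(u)=\E\widehat L(u)$. The loss in Eq.~\eqref{eq:loss} has $L_0=2$ and
$b=4/\gamma^2$, and its linear predictors have
$\mathfrak R_n\le1/(\gamma\sqrt n)$. The cited bound and Bernstein's inequality
give, with probability at least $1-\delta/S$,
\[
 L(u)\le2\widehat L(u)+e_n\quad\text{for all }\|u\|\le1/\gamma,
 \qquad \widehat L(w)\le2\alpha+e_n.
\]
Work on the event that these inequalities hold in every round. Then $w$ remains
in $\U$, and Eq.~\eqref{eq:fit} implies
\begin{equation}\label{eq:pop}
 L(v)\le4\alpha+3e_n.
\end{equation}

\paragraph{Step 2: Transfer the loss to an accepted segment.}
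Fix $x$ and $t\in[0,\eta]$, and write $\pi=\pi_{\theta+tv}$. Draw $y^+$ and
$y^-$ independently from $\pi$ conditioned on success and failure,
respectively. Put $Z=\ip v{\phi(x,y^+)-\phi(x,y^-)}$. Then
\[
 \dot p=\operatorname{Cov}_\pi(r,\ip v\phi)=p(1-p)\E Z.
\]
Since $\frac12-z\le\frac12[1-z]_+^2$ for every real $z$,
\[
 \xi(x,t)\le\tfrac12p(1-p)\E[1-Z]_+^2=\tfrac14\E_{\pi^{\otimes2}}\ell(v).
\]
The resulting bound is trivial when $p\in\{0,1\}$. By acceptance, the function
$t\ip{v-\bar v}{\phi(x,\cdot)}$ has range at most $\Delta$. Thus
$\pi\le e^\Delta\pi_{\theta+t\bar v}\le Ce^\Delta b_{\theta+t\bar v}$.
Nonnegativity of $\ell$ now yields
\[
 \int_0^\eta\E_x\xi(x,t)\,dt\le\frac\eta4C^2e^{2\Delta}L(v).
\]

\paragraph{Step 3: Sum over the path.}
Proposition~\ref{prop:path} and Eq.~\eqref{eq:pop} give
$J_K-J(\hat\theta)\le\eps/2+A(2\alpha+\frac32e_n)\le\eps+2A\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:auto}}

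\paragraph{Step 1: Bound the scores and weights.}
Fix a unit vector $u$. Each token score $\ip u{\nabla\log\pi_\theta(a\mid s_h)}$
has conditional mean zero, so its absolute value is at most its range. Letting
$\theta'\to\theta$ in Eq.~\eqref{eq:span} shows that the squared ranges sum to
at most $\sigma^2$. By Cauchy--Schwarz, $\|\nabla\log\pi_\theta(y\mid x)\|\le G$,
and hence $\|\nabla p_\theta\|\le G$.

Next let $f_h$ be the token log ratio of $\pi_\theta$ to $\pi_{\theta'}$, and let
$o_h$ be its range at $s_h$. The function
$\psi(z)=\log\E_{\pi_{\theta'}(\cdot\mid s_h)}e^{zf_h}$ has
$\psi(0)=\psi(1)=0$ and $\psi''\le o_h^2/4$, so $\psi(2)\le o_h^2/4$.
Successive conditioning gives $\E_{\pi_{\theta'}}\prod_he^{2f_h-o_h^2/4}\le1$.
Tests occur only when $\eta\|v-\bar v\|\le\Delta$, so Eq.~\eqref{eq:span} implies
$\E W_i^2\le\mathcal C$.

\paragraph{Step 2: Count the tests.}
The function $\widehat F$ is $G$-Lipschitz. A failed test that leaves $\U$
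nonempty therefore moves $v$ by more than $\zeta/G$. By Lemma~\ref{lem:count},
there are at most $G^2/(\gamma\zeta)^2<M$ such tests. Thus $M$ blocks suffice in
each round.

\paragraph{Step 3: Control each test.}
Condition on everything used before a test. Its block is independent of the
current $v$. With $p$ and $\nabla p$ evaluated at $\theta+tv$, define
\[
 F(u)=\E_{x,t}\bigl[p(1-p)-\ip{\nabla p}u\bigr]_+.
\]
Before projection, $\hat p$ and $\hat g$ are unbiased given $(x,t)$. Projection
does not increase their errors, so Step~1 gives
\[
 \E|\hat p-p|\le\sqrt{\mathcal C/m},\qquad
 \E\|\hat g-\nabla p\|\le G\sqrt{\mathcal C/m}.
\]
For $u\in\{v,w\}$, the bias of $\widehat F(u)$ is consequently at most
$(1+G/\gamma)\sqrt{\mathcal C/m}\le\zeta/2$. Its summands lie in
$[0,1+G/\gamma]$. By Hoeffding's inequality, $|\widehat F(u)-F(u)|\le\zeta$ for
both choices of $u$, except with probability
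$4e^{-n/(2M)}\le\delta/(SM)$.

\paragraph{Step 4: Apply the certificate.}
With probability at least $1-\delta$, these estimates hold in all tests.
Assumption~\ref{as:mean} gives $F(w)\le\alpha$, so $w$ is never removed from
$\U$. An accepted round ends with a passed test. Hence $F(v)\le\alpha+3\zeta$,
and $\int_0^\eta\E_x\xi\,dt\le\eta F(v)$ on its segment.
Proposition~\ref{prop:path} gives
\[
 J_K-J(\hat\theta)\le\eps/2+2K\Lambda(\alpha+3\zeta)=\eps+2K\Lambda\alpha.
\]
The response count is at most $SMnm$, and
$\log\mathcal C=2\sigma^2\Lambda^2/(\gamma^2S^3)$. \qed

\section{Proofs of the lower bounds}

In each construction, success requires a large move in a known direction. That
move creates errors unless it is accompanied by a move in a hidden direction,
which in turn requires another, and so on.

The hidden data consist of $S+1$ independent blocks. We couple the real run
with a simulated run in which round $i$ is answered using only the first $i$
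blocks. The runs agree until the first discrepant answer, so it suffices to
bound the probability of a discrepancy in the simulated run. There, the
requests of round $i$ are independent of blocks $i,\ldots,S+1$, and the output
is independent of block $S+1$.

\subsection{Proof of Theorem~\ref{thm:lowerlinear}}

Both parts use the same chain. Given $k\ge1$, $\lambda\ge\log K$, and orthonormal
vectors $v_0,\ldots,v_k$, define
\[
 a=\frac{\log(K-1)}{4k\lambda}\le\frac1{4k},\qquad
 w=\frac1a\sum_{j=0}^kv_j,\qquad \theta_j=\ip\theta{v_j}.
\]
Suppose
\begin{equation}\label{eq:chain}
 a\theta_0>\log(K-1),\qquad
 \theta_j>\theta_{j-1}-a\theta_0-\lambda\quad(1\le j\le k).
\end{equation}
Then $\theta_0>4k\lambda$, and summation gives
\begin{equation}\label{eq:positive}
 \theta_j>\tfrac34\theta_0-k\lambda>2k\lambda>1\qquad(0\le j\le k).
\end{equation}

The features below have norm at most two, and $w$ separates the reward classes
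by at least one. Dividing features by four and multiplying parameters by four
gives the normalization of Assumption~\ref{as:rank}. Its margin condition then
holds provided
\begin{equation}\label{eq:norm}
 4\|w\|=\frac{16k\sqrt{k+1}\,\lambda}{\log(K-1)}\le\frac1\gamma.
\end{equation}
We work with the unscaled features and specify $\pi_0$ by unnormalized weights.
We also use $\log K\le2\log(K-1)$ for $K\ge3$.

\begin{proof}[Proof of part (a)]
\textbf{Step 1: Construct the instance.}
Take $k=S+1$ and $\lambda=\log K/(120\gamma S^{3/2})\ge\log K$. Since
$k\sqrt{k+1}\le2\sqrt3S^{3/2}$, Eq.~\eqref{eq:norm} holds. Fix $v_0$. For
$j\ge1$, choose $v_j$ uniformly from the standard basis of its own block of
$D\ge100(N+1)kB^2$ coordinates. There is one prompt, with the following
responses.
\[
\begin{array}{cccc}
 \text{Response}&\text{Feature}&\text{Weight}&\text{Reward}\\ \hline
 y^+&0&1&1\\
 y_0&-av_0&K-1&0\\
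 y_j\ (1\le j\le k)&v_{j-1}-v_j-av_0&e^{-\lambda}&0
\end{array}
\]
Every incorrect response has $\ip w\phi=-1$. The bound on $N$ implies
$Nke^{-\lambda}\le1/1500$. Hence $p_0\ge0.99/K$ and
$J_K\ge1-e^{-0.99}>0.62$.

\textbf{Step 2: Simulate the sampler.}
In round $i$, sample from the requested policy conditioned on
$\{y^+,y_0,\ldots,y_i\}$. This uses only $v_0,\ldots,v_i$. For a request in that
round and any $j\ge i$, Markov's inequality gives
$\Pr(|\theta_j|>1)\le B^2/D$. The same bound holds for $\hat\theta_k$.

If $|\theta_j|\le1$ for all $j\ge i$, then
$\pi_\theta(y_j)/\pi_\theta(y_0)\le e^{2-\lambda}$ for all $j>i$. The real and
simulated samples can then be coupled to differ with probability at most
$ke^{2-\lambda}$. Therefore the real output satisfies
\[
 \Pr(\hat\theta_k>1)\le(N+1)kB^2/D+Nke^{2-\lambda}\le0.02.
\]

\textbf{Step 3: Bound the reward.}
If $J(\theta)>1/2$, then $y^+$ is more likely than each other response. These
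comparisons are exactly Eq.~\eqref{eq:chain}, so $\theta_k>1$. Thus
$\E J(\hat\theta)\le0.52$.
\end{proof}

\begin{proof}[Proof of part (b)]
\textbf{Step 1: Construct a public policy family.}
Set
\[
 q=\lceil\log_2(100(N+1))\rceil,\qquad k=(S+1)q,\qquad
 \lambda=\log(100Kk2^{q+1}).
\]
Both $q$ and $\lambda$ are $O(\log(NK))$, so the hypothesis implies
Eq.~\eqref{eq:norm} when $c$ is small. Take orthonormal vectors $e_{j,u}$ for
$0\le j\le k$ and $u\in\{\pm1\}^q$. For $z\in\{\pm1\}^{q+1}$, let
$f_j(z)=z_{q+1}e_{j,z_{1:q}}$. Put $v_0=f_0(1,\ldots,1)$.

There are $2k+1$ equally likely prompts: $x_0$, and $x_{j,\tau}$ for
$1\le j\le k$ and $\tau=\pm1$. Each has a default response with feature $0$ and
weight $1$. The prompt $x_0$ has one other response, with feature $-av_0$ and
weight $K-1$. The prompt $x_{j,\tau}$ has one other response for each
$z\in\{\pm1\}^{q+2}$ ending in $\tau$, with weight $e^{-\lambda}$ and feature
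\begin{equation}\label{eq:feature}
 f_{j-1}(z_{1:q+1})-f_j(z_{2:q+2})-av_0.
\end{equation}

\textbf{Step 2: Hide the chain in the verifier.}
Draw independent uniform signs $\chi_1,\ldots,\chi_k$, and put $\chi_i=1$ for
$i\le0$. Let $v_j=f_j(\chi_{j-q},\ldots,\chi_j)$. Declare a response correct
exactly when $\ip w\phi\ge0$. Default responses have score $0$. Every other
score has the form $I/a-1$ for an integer $I$, so it is either positive or at
most $-1$. The margin is therefore at least one.

The response in Eq.~\eqref{eq:feature} is correct exactly when
\begin{equation}\label{eq:window}
 z_{2:q+2}=(\chi_{j-q},\ldots,\chi_{j-1},-\chi_j).
\end{equation}
To see this, suppose first that $z_{2:q+1}\ne(\chi_{j-q},\ldots,\chi_{j-1})$.
The first term of Eq.~\eqref{eq:feature} then contributes at most $0$ to $I$,
and the second contributes $0$. If the two words agree, the first term
contributes $0$ or $1$, and the second contributes $-\tau\chi_j$.

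\textbf{Step 3: Decode the signs from a successful policy.}
Suppose $p_\theta(x)>1/2$ at every prompt. At $x_0$ and at each $x_{j,\chi_j}$,
only the default response is correct. At the latter prompt, the word
$z=(\chi_{j-q-1},\ldots,\chi_j)$ has feature $v_{j-1}-v_j-av_0$. Comparing
probabilities gives Eq.~\eqref{eq:chain}. By Eq.~\eqref{eq:positive}, all signs
can then be recovered recursively from $\theta$:
\[
 \chi_j=\operatorname{sign}\ip\theta{e_{j,(\chi_{j-q},\ldots,\chi_{j-1})}}.
\]

\textbf{Step 4: Simulate the verifier.}
In round $i$, answer $0$ to every nondefault query at a level $j>iq$, and answer
the other queries truthfully. This uses only $\chi_1,\ldots,\chi_{iq}$. By
Eq.~\eqref{eq:window}, a discrepancy requires guessing at least $q$ signs that
are independent of the query. It has probability at most $2^{-q}$. The
simulated output is independent of the last $q$ signs. Hence decoding the real
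output succeeds with probability at most $(N+1)2^{-q}\le0.01$.

When decoding fails, some prompt has success probability at most $1/2$. Thus
$(2k+1)\E J(\hat\theta)\le2k+0.505$. At each $x_{j,\tau}$, the nondefault
responses have total weight at most $1/(100k)$, so
\[
 (2k+1)J_K\ge1-e^{-1}+2k-0.02>2k+0.61.
\]
The expected gap is at least $1/(30k)$. Eq.~\eqref{eq:norm} gives
$16k^{3/2}\le1/\gamma$, so this gap is at least $\gamma^{2/3}/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowerauto}}

Rescaling the parameters multiplies $\sigma$ and $\gamma$ by the same factor, so
assume $\sigma=3$. Set
\[
 \kappa=\frac3{\gamma S^{3/2}}\ge40,\qquad k=S+1,\qquad
 \lambda=\frac{\kappa\log K}{400},\qquad
 a=\frac{\log(K-1)}{8k\lambda}\le1.
\]
For $c\le1/320000$, the bound on $N$ gives
\begin{equation}\label{eq:small}
 2(k+1)(N+1)e^{-\lambda^2/2}\le0.01.
\end{equation}
In particular, $\lambda\ge1$.

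\paragraph{Step 1: Construct the instance.}
A response consists of a token $g\in\{0,1\}$ and blocks
$y^0,\ldots,y^k\in\{\pm1\}^D$, where $D\ge(8k\lambda)^2$ is chosen in Step~4.
All tokens are independent. The parameters are a scalar $\theta_0$ and vectors
$\theta^1,\ldots,\theta^k\in\mathbb R^D$, and
\[
 \pi_\theta(g,y^{0:k})\propto
 \exp\Bigl(g\,[a\theta_0-\log(K-1)]+\theta_0Y_0+\sum_{j=1}^k\ip{\theta^j}{y^j}\Bigr),
 \qquad Y_0=\frac1{\sqrt D}\sum_iy^0_i.
\]
The left side of Eq.~\eqref{eq:span} is at most $(4+a^2)\|\theta-\theta'\|^2$,
so that condition holds.

Draw hidden vectors $v_1,\ldots,v_k$ independently and uniformly from
$\{\pm D^{-1/2}\}^D$, and let $Y_j=\ip{v_j}{y^j}$. A response is correct when
$g=1$ and $Y=(Y_0,\ldots,Y_k)$ lies in
\[
 E=\{z:z_j\ge z_{j-1}-2\lambda\text{ for }1\le j\le k\}.
\]
Under $\pi_0$, Hoeffding's inequality and Eq.~\eqref{eq:small} show that all
$|Y_j|\le\lambda$ with probability at least $0.99$. Hence $p_0\ge0.99/K$ and
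$J_K>0.62$.

\paragraph{Step 2: Bound the learner's reward.}
In simulated round $i$, check only $g=1$ and the constraints with $j\le i$. A
discrepancy requires $|Y_j|>\lambda$ for some $j\ge i$. Each such $v_j$ is
independent of the query, so each of these events has probability at most
$2e^{-\lambda^2/2}$. The same bound applies to $Y_k$ for a response drawn from
the simulated output. A correct response with $Y_k\le\lambda$ must have
$Y_0\le3k\lambda$. Eq.~\eqref{eq:small} therefore gives
\[
 \E J(\hat\theta)\le0.01+\sup_\theta\pi_\theta(g=1,\ Y_0\le3k\lambda).
\]
If $\theta_0\le8k\lambda$, then $\pi_\theta(g=1)\le1/2$. Otherwise $Y_0$ has
variance at most one and mean at least
$\sqrt D\tanh(8k\lambda/\sqrt D)\ge6k\lambda$. Chebyshev's inequality then gives
$\pi_\theta(Y_0\le3k\lambda)\le1/2$. Thus $\E J(\hat\theta)\le0.51$.

\paragraph{Step 3: Find an improving direction.}
Put $w_j=1/a+2j$ and $w=(w_0,w_1v_1,\ldots,w_kv_k)$. Then
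\[
 \|w\|\le\sqrt{k+1}\,(1/a+2k)\le2\sqrt3S^{3/2}(\kappa/25+2)
 \le\kappa S^{3/2}/3=1/\gamma.
\]
Fix $\theta$, and write $P_g=\pi_\theta(g=1)$, $P=\pi_\theta(Y\in E)$, and
$\mu=\E Y$. We have $p_\theta=P_gP$ and
\begin{equation}\label{eq:derivative}
 \ip{\nabla p_\theta}w=P_g(1-P_g)P+P_gP',\qquad
 P'=\sum_{j=0}^kw_j\E\bigl[(Y_j-\mu_j)\mathbf 1_E(Y)\bigr].
\end{equation}

Let $\bar P$ and $\bar P'$ be the same quantities with $Y$ replaced by $\mu+Z$,
where $Z$ is a standard Gaussian vector. Then $\bar P'$ is the derivative at
$t=0$ of the probability of $E$ after shifting the mean by $t(w_0,\ldots,w_k)$.
This shift relaxes every constraint by $2t$. The relaxed set contains the
$\sqrt2t$-neighborhood of $E$.

Let $\Phi$ be the standard normal distribution function. Gaussian isoperimetry
states that the $s$-neighborhood of a set of measure $\bar P$ has measure at
least $\Phi(\Phi^{-1}(\bar P)+s)$ \citep{borell}. Since $\Phi'\circ\Phi^{-1}$ is
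concave and equals $1/\sqrt{2\pi}$ at $1/2$,
\begin{equation}\label{eq:iso}
 \bar P'\ge\sqrt2\,\Phi'(\Phi^{-1}(\bar P))
 \ge\frac2{\sqrt\pi}\min\{\bar P,1-\bar P\}\ge\bar P(1-\bar P).
\end{equation}

\paragraph{Step 4: Transfer the margin to binary tokens.}
Let $\|\theta\|\le B:=\Lambda/\gamma$. Each $Y_j-\mu_j$ is a sum of independent
centered terms bounded by $2/\sqrt D$, with total variance in $[1-B^2/D,1]$. By
the Berry--Esseen theorem, its distribution function is uniformly within
$\nu=O((1+B^2)/\sqrt D)$ of $\Phi$.

Replace the independent coordinates of $Y-\mu$ by Gaussians one at a time. A
replacement changes the expectation of a function by at most $\nu$ times its
total variation in that coordinate. Every coordinate section of $E$ is an
interval, so $|P-\bar P|\le2(k+1)\nu$.

For each expectation in $P'$, first clip $Y_j-\mu_j$ to $[-b,b]$. This changes
the expectation by at most $1/b$, both before and after the Gaussian
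replacement. The clipped integrand has variation at most $4b$ in each
coordinate. Taking $b=((k+1)\nu)^{-1/2}$ gives
\[
 |P'-\bar P'|\le6\sqrt{(k+1)\nu}\sum_jw_j\le6(k+1)\sqrt\nu/\gamma.
\]

Some $D\le\poly(\Lambda/\gamma,1/\alpha)$ makes the sum of the two errors at
most $\alpha$. Eq.~\eqref{eq:iso} then gives $P'\ge P(1-P)-\alpha$, and
Eq.~\eqref{eq:derivative} yields
\[
 \ip{\nabla p_\theta}w\ge P_gP\bigl[(1-P_g)+(1-P)\bigr]-\alpha
 \ge p_\theta(1-p_\theta)-\alpha.
\]
Assumption~\ref{as:mean} therefore holds with $H=(k+1)D+1$. \qed

\end{document}
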